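# An Exact Equivalence Between Classification and Graded Multi-Query Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertekin and Rudin (2011) proved that the P-Norm Push, a ranking algorithm that includes RankBoost as a special case, has the same minimizers as a classification algorithm with one intercept. Their theorem concerns a single list with two relevance grades. We extend the equivalence to any number of queries and grades. For $m$ training examples and any $p\ge1$, we construct a weighted classification problem with $O(pm)$ examples and $O(m)$ intercepts. AdaBoost's objective on this problem, minimized over the intercepts, equals the P-Norm Push's objective at every scoring function. The equivalence therefore holds for every hypothesis class and regularizer, and it transfers approximate solutions without loss, whether or not minimizers exist. We also show that the number of intercepts is optimal up to a constant factor. Already for two queries, or for three grades, every equivalent smooth convex classification objective can require $\Omega(m)$ intercepts. The construction applies to any objective computed by sums, products and positive powers. In particular, it gives equivalences of linear size for the IR Push and the Plackett–Luce likelihood.

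**Keywords:** supervised classification, multipartite ranking, boosting, intercepts, geometric programming

## 1. Introduction

An equivalence between two learning problems lets algorithms and guarantees for one be used for the other. The strongest kind identifies the minimizers of the two training objectives for every choice of features, with no assumption that the model is correct. Such an equivalence is known between classification and *bipartite* ranking, where a single list is divided into positives and negatives.

Ranking data often have more structure. Documents are grouped by query, relevance is judged on a scale, and two documents are compared only when they belong to the same query. It is natural to give a classifier one intercept per query (Ailon, 2009), or one threshold between each two consecutive grades (Lin and Li, 2006). We show that neither choice gives an equivalence in general, whatever smooth convex loss is used. Nevertheless, an exact equivalence of linear size does exist, and the classification loss can be AdaBoost's own. Each example receives its own intercepts, and these are tied together by artificial examples on which the original features vanish.

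Rudin and Schapire (2009) proved the bipartite equivalence between AdaBoost (Freund and Schapire, 1997) and RankBoost (Freund et al., 2003), including minimizers at infinity. Ertekin and Rudin (2011), whose work is closest to ours, extended it to P-Classification and the P-Norm Push (Rudin, 2009), assuming that minimizers exist. Other work relates the two tasks through Bayes-optimal scoring functions or regret with respect to them. This has been done for bipartite ranking (Kotlowski et al., 2011; Agarwal, 2014; Gao and Zhou, 2015; Menon and Williamson, 2016), multilabel ranking (Dembczyński et al., 2012) and multipartite ranking (Uematsu and Lee, 2013). Mao et al. (2025) give bipartite bounds for restricted hypothesis classes, with additive terms that need not vanish under misspecification. To our knowledge, the equivalence of minimizers for arbitrary features has not previously been extended to general graded or multi-query data by a classification problem of linear size.

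Section 2 gives definitions. Section 3 proves the equivalence, by way of a general method for turning an arithmetic circuit into an exponential loss. Section 4 proves the matching lower bound on the number of intercepts. Section 5 discusses consequences for boosting and for other ranking objectives.

## 2. Definitions

The training set consists of distinct instances $x_1,\dots,x_m$, each with a query $q_i$ and a grade $y_i\in\mathbb R$. We write $i\succ k$ if $q_i=q_k$ and $y_i>y_k$, and we then call $i$ and $k$ *comparable*. Every query is assumed to contain at least two grades, since other queries express no preferences. A *cell* is a maximal set of examples with the same query and grade. Let
$$\mathcal I=\{i: i\succ k\text{ for some }k\},\qquad \mathcal K=\{k: i\succ k\text{ for some }i\}.$$
An example of intermediate grade belongs to both sets.

We identify a scoring function $f$ with the vector of scores $f_i=f(x_i)$. Real-valued features $h_1,\dots,h_n$ give the scoring functions $f_{\boldsymbol\lambda}=\sum_j\lambda_jh_j$, which form a subspace of $\mathbb R^m$. For real $p\ge1$, the objective of the P-Norm Push is
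$$\mathcal R^{PN}(f):=\sum_{k\in\mathcal K}\Big(\sum_{i\succ k}e^{-(f_i-f_k)}\Big)^p. \tag{1}$$
It is smooth, convex and unchanged when a constant is added to $f$. For $p=1$ it is RankBoost's objective.

Bipartite ranking is the case of two cells. There $\mathcal R^{PN}=A^pB$, where $A=\sum_{i\in\mathcal I}e^{-f_i}$ and $B=\sum_{k\in\mathcal K}e^{pf_k}$. P-Classification with intercept $b$ has the objective
$$\mathcal R^{PC}(f,b):=e^{-b}A+\frac1p e^{pb}B. \tag{2}$$

A *monomial* in positive variables $t_1,\dots,t_d$ is a function $c\,t_1^{a_1}\cdots t_d^{a_d}$ with $c>0$ and real exponents. In the variables $\ln t_l$, a sum of monomials is a weighted exponential loss. Finally, for $z,\delta>0$ we write
$$[z]_\delta:=\delta z^{1/\delta},$$
and call $\delta$ the *level* of this expression.

## 3. Equivalence Relationships

Our classification algorithm, which we call *Lifted AdaBoost*, minimizes an objective of the form
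$$\mathcal R^{LA}(f,\boldsymbol\theta):=\frac1{3p}\sum_{i\in\mathcal I}e^{-3p(f_i+b_i)}+\frac1{3p}\sum_{k\in\mathcal K}e^{3p(f_k+\tilde b_k)}+\sum_{r=1}^Nw_re^{-\langle\mathbf u_r,\boldsymbol\theta\rangle}. \tag{3}$$
Here $\boldsymbol\theta\in\mathbb R^d$ is a vector of intercepts, the $b_i$ and $\tilde b_k$ are distinct coordinates of $\boldsymbol\theta$, and $w_r>0$.

This is AdaBoost's objective on a weighted data set. The examples in $\mathcal I$ appear with a positive label and those in $\mathcal K$ with a negative label. There are also $N$ positive *auxiliary examples*, on which every original feature is zero and the intercept features take the values $\mathbf u_r$. The factor $3p$ only rescales the coefficients. After training, the intercepts are discarded and new instances are ranked by $f$.

**Theorem 1** *(The two objectives agree after fitting the intercepts.)* *For every assignment of queries and grades to $m$ examples and every $p\ge1$, there is an objective (3) with $d=O(m)$ and $N=O(pm)$ such that*
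$$\min_{\boldsymbol\theta\in\mathbb R^d}\mathcal R^{LA}(f,\boldsymbol\theta)=\mathcal R^{PN}(f)\qquad\text{for all } f\in\mathbb R^m. \tag{4}$$
*The $w_r$ and $\mathbf u_r$ depend only on $p$, the queries and the grades. Each $\mathbf u_r$ has at most six nonzero entries. A minimizer $\boldsymbol\theta(f)$ can be computed with $O(m)$ arithmetic operations, exponentials and logarithms. All implied constants are absolute.*

Both directions of the equivalence follow from this identity.

**Theorem 2** *(Lifted AdaBoost and the P-Norm Push are equivalent.)* *Let $\{f_{\boldsymbol\lambda}\}$ be any nonempty family of scoring functions and let $J(\boldsymbol\lambda)\ge0$ be any finite penalty. The objectives $\mathcal R^{PN}(f_{\boldsymbol\lambda})+J(\boldsymbol\lambda)$ and $\mathcal R^{LA}(f_{\boldsymbol\lambda},\boldsymbol\theta)+J(\boldsymbol\lambda)$ have the same infimum. For every $\eta\ge0$:*

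- *(Forward.) If $(\boldsymbol\lambda,\boldsymbol\theta)$ is within $\eta$ of the infimum for classification, then $\boldsymbol\lambda$ is within $\eta$ of the infimum for ranking.*
- *(Backward.) If $\boldsymbol\lambda$ is within $\eta$ of the infimum for ranking, then $(\boldsymbol\lambda,\boldsymbol\theta(f_{\boldsymbol\lambda}))$ is within $\eta$ of the infimum for classification.*

**Proof** By (4), the ranking objective at $\boldsymbol\lambda$ is at most the classification objective at $(\boldsymbol\lambda,\boldsymbol\theta)$, with equality at $\boldsymbol\theta=\boldsymbol\theta(f_{\boldsymbol\lambda})$. All the claims follow. ∎

Taking $\eta=0$ identifies the minimizers. Letting $\eta\to0$ transfers minimizing sequences, which covers optima at infinity.

Auxiliary variables are standard in geometric programming, where nested sums and powers are removed by adding inequality constraints (Duffin et al., 1967; Boyd et al., 2007). Here constraints are not available, because the result must be a single unconstrained exponential loss. Replacing constraints by steep penalties would in general give only an approximation.

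The proof of Theorem 1 has three parts: exact identities for the elementary operations, a procedure that applies them to a whole circuit, and a circuit for (1) on which the procedure has linear cost.

### 3.1 Four Identities

The following identities are forms of Young's and Hölder's inequalities.

**Lemma 3** *All quantities below are positive, and all minima are attained.*

*(a)*
$$[cz]_{\delta+\epsilon}=\min_t\big\{[tz]_\delta+[c/t]_\epsilon\big\}.$$

*(b) With $\tau=\delta+\epsilon$,*
$$[c_1z]_\tau+[c_2z]_\tau=\min_t\Big\{[tz]_\delta+\epsilon\,t^{-1/\epsilon}\big(c_1^{1/\tau}+c_2^{1/\tau}\big)^{\tau/\epsilon}\Big\}.$$

*(c) If $\delta<1$, then*
$$[c(z_1+z_2)]_{\delta+\epsilon}=\min_{t_1,t_2}\Big\{[t_1z_1]_\delta+[t_2z_2]_\delta+\epsilon\,c^{1/\epsilon}\big(t_1^{-1/(1-\delta)}+t_2^{-1/(1-\delta)}\big)^{(1-\delta)/\epsilon}\Big\}.$$

*(d) With $M=\lfloor\gamma\rfloor+1$,*
$$z^\gamma=\gamma\min_t\big\{[tz]_{1/M}+[1/t]_{1/\gamma-1/M}\big\}.$$
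*In particular, the $\gamma$th power of a sum of two monomials is the minimum, over one new variable, of a sum of at most $\gamma+3$ monomials.*

**Proof** (a) Put $X=(tz)^{1/\delta}$ and $Y=(c/t)^{1/\epsilon}$. The weighted arithmetic–geometric mean inequality gives
$$\delta X+\epsilon Y\ge(\delta+\epsilon)(X^\delta Y^\epsilon)^{1/(\delta+\epsilon)}=[cz]_{\delta+\epsilon}.$$
Equality holds when $X=Y$, that is, at $t=(c^\delta z^{-\epsilon})^{1/(\delta+\epsilon)}$.

(b) The left side is $[cz]_\tau$ for $c=(c_1^{1/\tau}+c_2^{1/\tau})^\tau$. Apply (a).

(c) Put
$$P=\big((t_1z_1)^{1/\delta}+(t_2z_2)^{1/\delta}\big)^\delta,\qquad Q=\big(t_1^{-1/(1-\delta)}+t_2^{-1/(1-\delta)}\big)^{1-\delta}.$$
The expression in braces is $[P]_\delta+[cQ]_\epsilon$. By (a) it is at least $[cPQ]_{\delta+\epsilon}$, and Hölder's inequality gives $PQ\ge z_1+z_2$. For equality, take $t_l=s z_l^{\delta-1}$ for $l=1,2$. Then $P=s(z_1+z_2)^\delta$ and $Q=s^{-1}(z_1+z_2)^{1-\delta}$, so $PQ=z_1+z_2$. Choosing $s$ as in (a) makes the remaining inequality an equality.

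(d) Apply (a) to $z^\gamma=\gamma[z]_{1/\gamma}$. If $z$ is a sum of two monomials, then $[tz]_{1/M}=(tz)^M/M$ expands into $M+1$ monomials. The total is $M+2\le\gamma+3$. ∎

One use of (a), with $t=e^{-b}$, $\delta=1$ and $\epsilon=1/p$, recovers Theorems 1 and 2 of Ertekin and Rudin (2011):
$$\min_b\mathcal R^{PC}(f,b)=[AB^{1/p}]_{1+1/p}=\Big(1+\frac1p\Big)\mathcal R^{PN}(f)^{1/(p+1)}. \tag{5}$$
Equation (5) also shows what goes wrong with several bipartite queries. Giving each its own intercept minimizes $\sum_q(\mathcal R^{PN}_q)^{1/(p+1)}$, where $\mathcal R_q^{PN}$ is the contribution of query $q$, whereas we need $\sum_q\mathcal R^{PN}_q$. Identity (c) will remove the root. Identity (b) will let many terms share one partial sum, which keeps the size linear when there are many grades.

### 3.2 From Circuits to Exponential Losses

A *circuit* is a finite directed acyclic graph in which every node has at most two outgoing edges. Each node $v$ has a positive value $z_v$ and is of one of three types:

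- an *input*, whose value is a free variable $\xi_v$;
- a *sum*, with $z_v=\alpha_1z_{u_1}$ or $z_v=\alpha_1z_{u_1}+\alpha_2z_{u_2}$;
- a *product*, with $z_v=z_{u_1}^{\alpha_1}z_{u_2}^{\alpha_2}$.

The $u_l$ are the predecessors of $v$, and the $\alpha_l$ are positive constants attached to $v$. Nodes with no outgoing edge are *outputs*. The circuit computes the sum $\Phi(\boldsymbol\xi)$ of its output values.

Given a scale $\kappa>0$ and a *share* $\epsilon_v>0$ for each node, define recursively $\tau_v=\sigma_v+\epsilon_v$, where
$$\sigma_v=\begin{cases}1/\kappa&\text{if $v$ is an input},\\ \max_l\tau_{u_l}&\text{if $v$ is a sum},\\ \alpha_1\tau_{u_1}+\alpha_2\tau_{u_2}&\text{if $v$ is a product}.\end{cases} \tag{6}$$
We call the scale and shares *feasible* if $\tau_v\le1$ for all $v$.

**Theorem 4** *(Every circuit is an exponential loss with intercepts.)* *Take a circuit with $s$ nodes and a feasible scale and shares. There are at most $7s$ positive variables $\mathbf t$, including a separate variable $t_v$ for each input $v$, such that*
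$$\Phi(\boldsymbol\xi)=\min_{\mathbf t}\Big\{\frac1\kappa\sum_{v\text{ input}}(t_v\xi_v)^\kappa+\Pi(\mathbf t)\Big\}\qquad\text{for all positive }\boldsymbol\xi. \tag{7}$$
*Here $\Pi$ does not depend on $\boldsymbol\xi$. It is a sum of at most $12\sum_v1/\epsilon_v$ monomials, each involving at most six variables. A minimizer can be computed in $O(s)$ operations.*

The proof rewrites $\Phi$ from the outputs toward the inputs. At each node we bring the terms containing its value to a common level, merge them, and pass the result to its predecessors.

**Proof** We process every node after all of its successors. Throughout, we maintain a representation of $\Phi$ as an attained minimum, over the variables introduced so far, of a sum of three kinds of terms:

1. monomials in these variables;
2. a term $[t_v\xi_v]_{1/\kappa}$ for each processed input;
3. *pending terms* $[cz_u]_\delta$, where $u$ is unprocessed, $\tau_u\le\delta\le1$, and $c$ is a monomial in at most two variables.

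There is one pending term for each unprocessed output, and one for each edge from an unprocessed node to a processed node. Initially, $\Phi=\sum_{v\text{ output}}[z_v]_1$ has this form.

Each operation below replaces terms using Lemma 3, with fresh variables. The identity used holds for all values of the old variables, so the joint minimum is unchanged and is still attained. To *lower* a term to a smaller level means to apply (a), which creates one variable and one monomial.

When $v$ is reached it has one or two pending terms.

*Step 1.* Lower each of them to level $\tau_v$, unless it is already at that level. This creates at most two variables and two monomials.

*Step 2.* If there is one term, lower it by $\epsilon_v/2$. If there are two, apply (b) with $\epsilon=\epsilon_v/2$, and expand the power of the two-term sum by (d). Its exponent is $2\tau_v/\epsilon_v\le2/\epsilon_v$. In either case one term $[tz_v]_{\sigma_v+\epsilon_v/2}$ remains. This step creates at most two variables and $2/\epsilon_v+3$ monomials, each involving at most six variables.

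*Step 3.* If $v$ is a sum with two predecessors, apply (c) to its summands $\alpha_lz_{u_l}$, with $\delta=\sigma_v<1$ and $\epsilon=\epsilon_v/2$. Expand the last term by (d); its exponent is at most $2/\epsilon_v$. Each predecessor receives a pending term at level $\sigma_v\ge\tau_{u_l}$.

For every other node, lower the term to obtain $[t'z_v]_{\sigma_v}$. For an input this is a term of the second kind, with $t_v=t'$. For a sum with one predecessor it is a pending term of that predecessor. For a product, (a) gives
$$[t'z_v]_{\sigma_v}=\min_{t''}\Big\{[t''z_{u_1}^{\alpha_1}]_{\alpha_1\tau_{u_1}}+[(t'/t'')z_{u_2}^{\alpha_2}]_{\alpha_2\tau_{u_2}}\Big\}.$$
Since $[cz^\alpha]_{\alpha\tau}=[\alpha^\tau c^{1/\alpha}z]_\tau$, these are valid pending terms. Step 3 creates at most three variables and $2/\epsilon_v+3$ monomials, each involving at most four variables.

The representation is thus maintained, and when all nodes have been processed it is (7). Node $v$ contributes at most seven variables and $8+4/\epsilon_v\le12/\epsilon_v$ monomials, as $\epsilon_v\le1$. To find a minimizer, first evaluate the circuit. Then set the variables in their order of creation, using the formulas in the proof of Lemma 3. ∎

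### 3.3 A Circuit for the P-Norm Push

After sorting by grade, the inner sums in (1) are prefix sums, and we compute them with the standard two-pass tree (Brent and Kung, 1982). Equal shares would give $O(pm\log m)$ auxiliary examples. We avoid the logarithm by assigning smaller shares near the root, where there are few nodes. Ben-Tal and Nemirovski (2001) distribute approximation error over a tree in a similar way. In our construction the shares affect the size but introduce no error.

**Proof of Theorem 1** *Step 1: the circuit.* Consider a query with $m_q$ examples. List its cells from the highest grade to the lowest. For each cell, write a negative token for every member in $\mathcal K$, followed by a positive token for every member in $\mathcal I$. Then $i\succ k$ exactly when the positive token of $i$ precedes the negative token of $k$. Place this list, padded with blanks, at the leaves of a complete binary tree with fewer than $4m_q$ leaves.

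For a tree vertex $a$, let $U_a$ be the sum of $e^{-f_i}$ over the positive tokens in its subtree. Let $V_a$ be the same sum over the positive tokens strictly to the left of that subtree. If $a$ has left child $a0$ and right child $a1$, then
$$U_a=U_{a0}+U_{a1},\qquad V_{a0}=V_a,\qquad V_{a1}=V_a+U_{a0}. \tag{8}$$
Create a node for every nonempty sum, and omit empty sums from (8). At a leaf with positive token $i$, the node $U_a$ is an input with value $e^{-f_i}$. At a leaf with negative token $k$, add an input $e^{f_k}$ and a product node $(e^{f_k})^pV_a^p$. Delete all nodes from which no product node can be reached.

Every node has at most two outgoing edges. The union of these circuits over the queries has $O(m)$ nodes and computes (1). It has one input for each $i\in\mathcal I$ and one for each $k\in\mathcal K$.

*Step 2: feasibility.* Take $\kappa=3p$. If $a$ is at height $h$ above the leaves, give $U_a$ and $V_a$ the share
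$$\frac1{12p(h+1)(h+2)}.$$
Give each input $e^{f_k}$ the share $1/(12p)$ and each product node the share $1/12$.

A directed path through (8) visits $U$ nodes of increasing height and then $V$ nodes of decreasing height. Since $\sum_{h\ge0}1/((h+1)(h+2))=1$, the shares on the path total at most $1/(6p)$. Hence every $U$ or $V$ node has
$$\tau\le\frac1{3p}+\frac1{6p}=\frac1{2p}.$$
An input $e^{f_k}$ has $\tau=5/(12p)$. A product node therefore has $\tau\le\frac5{12}+\frac12+\frac1{12}=1$.

*Step 3: the size.* Across all queries there are at most $4m2^{-h}$ tree vertices of height $h$. Thus
$$\sum_v\frac1{\epsilon_v}\le12m+12pm+96pm\sum_{h\ge0}\frac{(h+1)(h+2)}{2^h}=O(pm).$$
Apply Theorem 4. Substitute $t_v=e^{-b_i}$ at the input $e^{-f_i}$ and $t_v=e^{\tilde b_k}$ at the input $e^{f_k}$, and write each remaining variable as $e^{\theta_l}$. The expression in (7) becomes (3), and (4) follows. ∎

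## 4. The Number of Intercepts

Theorem 1 uses a linear number of intercepts, while (5) uses one. We now show that the increase is necessary, even with losses other than the exponential.

A *smooth classification objective with $d$ intercepts* is a convex function
$$S(f,\boldsymbol\theta)=\phi_0(\boldsymbol\theta)+\sum_{i=1}^m\phi_i(f_i,\boldsymbol\theta),\qquad\boldsymbol\theta\in\mathbb R^d, \tag{9}$$
where the $\phi_i$ are twice continuously differentiable and $\nabla^2_{\boldsymbol\theta\boldsymbol\theta}S$ is positive definite. The $\phi_i$ may depend in any way on the queries and grades, but not on the features. After redundant intercepts are removed, this includes (2) and (3). It also includes weighted exponential, logistic and squared losses with query intercepts or grade thresholds.

We call $S$ *equivalent* to the P-Norm Push if the following holds for every subspace $\mathcal F\subseteq\mathbb R^m$ containing the constant vector: a vector $f\in\mathcal F$ minimizes $\mathcal R^{PN}$ on $\mathcal F$ if and only if, for some $\boldsymbol\theta$, the pair $(f,\boldsymbol\theta)$ minimizes $S$ on $\mathcal F\times\mathbb R^d$. This is the relationship established by Ertekin and Rudin, stated for real-valued features. It asks only for matching minimizers, so it is weaker than (4).

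**Theorem 5** *(Linearly many intercepts are necessary.)* *Let $p\ge1$. Suppose the data have $C$ cells, and that $m'$ examples lie outside the two largest cells. Every smooth classification objective equivalent to the P-Norm Push has*
$$d\ \ge\ \max\Big\{m'-C+2,\ \frac C3-2\Big\}\ \ge\ \frac{m'}4-1.$$

Thus the number of intercepts in Theorem 1 has the optimal order whenever a fixed fraction of the data lies outside the two largest cells. One query with three equally large grades needs at least $m/3-1$ intercepts. Two bipartite queries with four equally large cells need at least $m/2-2$. In bipartite ranking, $m'=0$.

The proof first turns equivalence into a relation between two Hessians. It then uses that relation at $f=0$ for the first bound, and at widely separated scores for the second.

**Proof** Write $R=\mathcal R^{PN}$. Its gradient never vanishes, because every term of (1) has a strictly negative derivative in the direction $(y_1,\dots,y_m)$.

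*Step 1: comparing Hessians.* Let $\Sigma=\{f:\langle\nabla R(f),f\rangle=0\}$. For $f\in\Sigma$, the subspace $\mathcal F=\nabla R(f)^\perp$ contains $f$ and the constant vector. By convexity, $f$ minimizes $R$ on $\mathcal F$. Equivalence therefore gives a $\boldsymbol\theta$ and a scalar $\mu(f)$ with
$$\nabla_{\boldsymbol\theta}S(f,\boldsymbol\theta)=0,\qquad\nabla_fS(f,\boldsymbol\theta)=\mu(f)\nabla R(f). \tag{10}$$
We have $\mu(f)\ne0$. Otherwise $(f,\boldsymbol\theta)$ would minimize $S$ globally, and equivalence for $\mathcal F=\mathbb R^m$ would give $\nabla R(f)=0$.

Fix $f^0\in\Sigma$, and put $\mathbf g=\nabla R(f^0)$, $H=\nabla^2R(f^0)$ and $\mu=\mu(f^0)$. By (10), the implicit function theorem and strict convexity in $\boldsymbol\theta$, the convex function $F(f)=\inf_{\boldsymbol\theta}S(f,\boldsymbol\theta)$ is twice continuously differentiable near $f^0$, with a unique minimizing $\boldsymbol\theta$. Its Hessian at $f^0$ is
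$$\nabla^2F(f^0)=D-G,\qquad D=S_{ff},\quad G=S_{f\boldsymbol\theta}S_{\boldsymbol\theta\boldsymbol\theta}^{-1}S_{\boldsymbol\theta f},$$
where subscripts denote second derivatives. By (9), $D$ is diagonal. The matrix $G$ is positive semidefinite and has rank at most $d$.

The function defining $\Sigma$ has gradient $\boldsymbol\nu=\mathbf g+Hf^0$ at $f^0$. If $\boldsymbol\nu=0$, then $0=\langle\boldsymbol\nu,f^0\rangle=\langle Hf^0,f^0\rangle$. Since $H$ is positive semidefinite, this gives $Hf^0=0$ and then $\mathbf g=0$, a contradiction. So near $f^0$, the set $\Sigma$ is a smooth hypersurface with tangent space $\boldsymbol\nu^\perp$ at $f^0$.

On this hypersurface, (10) says that $\nabla F=\mu(f)\nabla R$, and $\mu(f)=\langle\nabla F,\nabla R\rangle/\|\nabla R\|^2$ is differentiable. Differentiating along $\Sigma$ shows that
$$E:=D-G-\mu H\quad\text{maps }\boldsymbol\nu^\perp\text{ into the line spanned by }\mathbf g. \tag{11}$$
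In particular, $\operatorname{rank}E\le2$.

*Step 2: the bound $d\ge m'-C+2$.* If all cells are singletons, this bound is zero, so assume otherwise. Take $f^0=0$. Then $\boldsymbol\nu=\mathbf g$, and (11) gives
$$\mathbf v^\top(D-G)\mathbf v=\mu\,\mathbf v^\top H\mathbf v\qquad\text{for all }\mathbf v\perp\mathbf g. \tag{12}$$
For $k\in\mathcal K$, let $a_k=|\{i:i\succ k\}|$ and $s_k=\sum_{i\succ k}v_i$. Differentiating (1) twice gives
$$\begin{aligned}\mathbf v^\top H\mathbf v&=\sum_k\Big(pa_k^{p-1}\sum_{i\succ k}(v_k-v_i)^2+p(p-1)a_k^{p-2}(a_kv_k-s_k)^2\Big)\\&=\sum_i\zeta_iv_i^2-2p^2\sum_ka_k^{p-1}v_ks_k+p(p-1)\sum_ka_k^{p-2}s_k^2\end{aligned} \tag{13}$$
for some constants $\zeta_i$.

By symmetry, $\mathbf g$ is constant on each cell. For distinct $i,i'$ in one cell, the vector $\mathbf v=\mathbf e_i-\mathbf e_{i'}$ is therefore orthogonal to $\mathbf g$, and the first line of (13) shows that $\mathbf v^\top H\mathbf v>0$. Since $F$ is convex and $\mu\ne0$, (12) implies $\mu>0$.

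Put $\rho_i=D_{ii}/\mu-\zeta_i$ and
$$Q(\mathbf v)=\sum_i\rho_iv_i^2+2p^2\sum_ka_k^{p-1}v_ks_k.$$
By (12) and (13),
$$Q(\mathbf v)=\frac1\mu\mathbf v^\top G\mathbf v+p(p-1)\sum_ka_k^{p-2}s_k^2\ \ge\ 0\qquad\text{for all }\mathbf v\perp\mathbf g. \tag{14}$$
Hence $Q$ is not negative definite on any two-dimensional subspace. The off-diagonal entries of its matrix are positive at comparable pairs and zero elsewhere.

Call a cell *exceptional* if it contains an example with $\rho_i\le0$. We claim that at most two cells are exceptional.

First, if $\rho_i\le0$ and $l$ is comparable to $i$, then $Q(\mathbf e_i-\eta\mathbf e_l)<0$ for small $\eta>0$. Exceptional cells in two different queries would give two such vectors with no cross term in $Q$, and hence a negative definite plane. So all exceptional cells belong to one query.

Next, suppose that this query has three exceptional cells, and choose an example with $\rho_i\le0$ from each. Setting the diagonal of the corresponding $3\times3$ submatrix to zero can only increase its quadratic form. The resulting matrix has trace zero, and its determinant is twice the product of three positive entries. It therefore has two negative eigenvalues, which again gives a negative definite plane. This proves the claim.

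Let $Z$ be the space of vectors that vanish on the exceptional cells and sum to zero on every other cell. For nonzero $\mathbf v\in Z$ we have $\mathbf v\perp\mathbf g$. Also every $s_k$ is zero, because $\{i:i\succ k\}$ is a union of cells. By (14),
$$\mathbf v^\top G\mathbf v=\mu\sum_i\rho_iv_i^2>0.$$
A nonexceptional cell of size $c$ contributes $c-1$ to $\dim Z$. Hence $d\ge\operatorname{rank}G\ge\dim Z\ge m'-(C-2)$.

*Step 3: the bound $d\ge C/3-2$.* Number the $C_q$ cells of query $q$ by increasing grade. Pair cell 1 with cell 2, cell 3 with cell 4, and so on. Since $C_q\ge2$, the total number of pairs is $L=\sum_q\lfloor C_q/2\rfloor\ge C/3$. Put $\beta_i=\lceil r/2\rceil$ when $i$ lies in cell $r$ of its query. Let $\boldsymbol\chi$ be the indicator vector of the upper cells of the pairs.

Consider $R_T(\mathbf v)=R(T\boldsymbol\beta+\mathbf v)$, and write $\omega=e^{-T}$. Its $k$th term is
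$$\Big(\sum_{i\succ k}\omega^{\beta_i-\beta_k}e^{v_k-v_i}\Big)^p.$$
If $k$ is in a lower cell, the inner sum is a polynomial in $\omega$ with positive constant term, so the term is smooth in $(\omega,\mathbf v)$ up to $\omega=0$. Every other $k\in\mathcal K$ is in an upper cell, and its term is $\omega^p$ times such a smooth function. Consequently, as $T\to\infty$ and locally uniformly in $\mathbf v$, we have $\partial_TR_T=O(e^{-T})$, and $R_T$ converges together with its first two derivatives in $\mathbf v$ to
$$R_\infty(\mathbf v)=\sum_{\text{pairs}}\Big(\sum_{k\in\text{lower cell}}e^{pv_k}\Big)\Big(\sum_{i\in\text{upper cell}}e^{-v_i}\Big)^p.$$
At $f=T\boldsymbol\beta+s\boldsymbol\chi$, it follows that
$$\langle\nabla R(f),f\rangle=T\,\partial_TR_T(s\boldsymbol\chi)+s\,\partial_sR_T(s\boldsymbol\chi)\ \longrightarrow\ -ps\,e^{-ps}R_\infty(0).$$
The limit has opposite signs at $s=-1$ and $s=1$. For every large $T$ there is thus an $s_T\in(-1,1)$ with $f^0=T\boldsymbol\beta+s_T\boldsymbol\chi\in\Sigma$.

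Let $X$ contain one example from the lower cell of each pair, and let $Y$ contain one from the upper cell. With rows and columns ordered by pair, the $X\times Y$ submatrix of $\nabla^2R_\infty(s\boldsymbol\chi)$ is diagonal, and its diagonal entries are bounded away from zero for $|s|\le1$. So for large $T$, the submatrix $H_{XY}$ at $f^0$ has rank $L$.

Since $X$ and $Y$ are disjoint, $D_{XY}=0$. By (11), $\mu H_{XY}=-G_{XY}-E_{XY}$, and therefore $L\le d+2$.

Finally, adding the first bound to three times the second gives $4d\ge m'-4$. ∎

## 5. Benefits of the Equivalence Relationship

Beyond the transfer of guarantees in Theorem 2, the construction keeps the weak learning problem small and extends to other ranking objectives.

### 5.1 The Weak Learner

The original features vanish on the auxiliary examples. When boosting is run on (3), the search for an original feature is therefore a weighted binary classification problem on at most $2m$ labeled copies of the original instances.

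Moreover, the function $f'\mapsto\mathcal R^{LA}(f',\boldsymbol\theta(f))-\mathcal R^{PN}(f')$ is nonnegative and vanishes at $f'=f$, so its gradient is zero there. Whenever the intercepts are optimal, the two objectives thus have the same derivative along every original feature. Greedy selection among these features then makes the same choice for both algorithms.

### 5.2 Other Ranking Objectives

Two further objectives of interest are
$$\mathcal R^{GW}(f):=\sum_{k\in\mathcal K}\Big(\sum_{i\succ k}(y_i-y_k)e^{-(f_i-f_k)}\Big)^p,\qquad \mathcal R^{IR}(f):=\sum_{i\in\mathcal I}\ln\Big(1+\sum_{k:\,i\succ k}e^{-(f_i-f_k)}\Big).$$
The first weights each pair by its difference in grade. On bipartite data, the second is the objective of the IR Push (Rudin, 2009). When the grades within each query are distinct, it is the negative Plackett–Luce log-likelihood, or equivalently the negative Cox log partial likelihood without censoring. The classical Poisson representation of that likelihood (Whitehead, 1980) has one observation per member of each risk set, which is quadratic in the length of a list.

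**Theorem 6** *(Weighted and listwise ranking.)* *Let $L=|\mathcal I|$. Each of $\mathcal R^{GW}(f)$ and $L\exp(\mathcal R^{IR}(f)/L)$ is the minimum, over $O(m)$ intercepts, of a weighted exponential classification loss on at most $2m$ labeled copies of the original instances together with auxiliary examples. The number of auxiliary examples is $O(pm)$ in the first case and $O(m)$ in the second.*

**Proof** For $\mathcal R^{GW}$, let $g$ range over the gaps between consecutive grades of a query, and let $\Delta_g$ be the size of gap $g$. Then
$$\sum_{i\succ k}(y_i-y_k)e^{-f_i}=\sum_{g\text{ above }k}\Delta_g\sum_{i\text{ above }g}e^{-f_i}.$$
Two copies of (8) in series compute these sums. The first computes the inner sum at each gap. Its results feed the leaves of the second, which are sum nodes with weights $\Delta_g$. Halving the shares of all $U$ and $V$ nodes preserves the feasibility calculation in Section 3.3, and the size changes by a constant factor.

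For $\mathcal R^{IR}$, number the members of $\mathcal I$ as $1,\dots,L$, and introduce intercepts $\eta_1,\dots,\eta_L$ with $\eta_{L+1}=\eta_1$. The differences $\eta_i-\eta_{i+1}$ range over all vectors with sum zero. The arithmetic–geometric mean inequality and its equality case give
$$L\exp\big(\mathcal R^{IR}(f)/L\big)=\min_{\boldsymbol\eta}\Big\{\sum_ie^{\eta_i-\eta_{i+1}}+\sum_ie^{\eta_i-\eta_{i+1}-f_i}\sum_{k:\,i\succ k}e^{f_k}\Big\}.$$
The first sum consists of $L$ auxiliary examples. The second is computed by the circuit of Section 3.3, with $p=1$ and the grades reversed, from the inputs $e^{f_k}$ and $e^{\eta_i-\eta_{i+1}-f_i}$. Theorem 4 holds for all positive inputs, so it applies for every $\boldsymbol\eta$ and gives the result. ∎

## 6. Conclusion

The equivalence between classification and ranking extends from two classes to arbitrary queries and grades, as an identity between the two objectives. For fixed $p$, the classification problem has linear size and uses only AdaBoost's loss. The use of a single intercept does not extend: for smooth convex objectives, the number required grows at least linearly with the number of examples outside the two largest cells.

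These results are structural. We have not optimized the constants or run experiments, and we do not claim a speedup over direct minimization of (1). Two questions remain open: whether the number of auxiliary examples must grow linearly in $p$, and how many intercepts nonsmooth losses require.

## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014.

N. Ailon. A simple linear ranking algorithm using query dependent intercept variables. In *European Conference on Information Retrieval*, 2009.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi. A tutorial on geometric programming. *Optimization and Engineering*, 8(1):67–127, 2007.

R. P. Brent and H. T. Kung. A regular layout for parallel adders. *IEEE Transactions on Computers*, C-31(3), 1982.

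K. Dembczyński, W. Kotlowski, and E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. In *International Conference on Machine Learning*, 2012.

R. J. Duffin, E. L. Peterson, and C. Zener. *Geometric Programming: Theory and Application*. Wiley, 1967.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *International Joint Conference on Artificial Intelligence*, 2015.

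W. Kotlowski, K. Dembczyński, and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. In *International Conference on Machine Learning*, 2011.

H.-T. Lin and L. Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. In *Algorithmic Learning Theory*, 2006.

A. Mao, M. Mohri, and Y. Zhong. Enhanced $H$-consistency bounds. In *Algorithmic Learning Theory*, 2025. arXiv:2407.13722.

A. K. Menon and R. C. Williamson. Bipartite ranking: A risk-theoretic perspective. *Journal of Machine Learning Research*, 17(195):1–102, 2016.

C. Rudin. The P-Norm Push: A simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, 10:2233–2271, 2009.

C. Rudin and R. E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

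K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. Technical Report 873, Department of Statistics, The Ohio State University, 2013.

J. Whitehead. Fitting Cox's regression model to survival data using GLIM. *Applied Statistics*, 29(3), 1980.
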